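# Improving on the Naive Efficient Estimator for Accelerated Lifetime Models under Length-Biased Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Right-censored forward recurrence times follow the same accelerated failure time model as the underlying lifetimes. Roy, Fine and Kosorok showed that the naive estimator, which ignores the sampling, is efficient when the covariate distribution is unspecified. We determine when it can nevertheless be improved, assuming bounded covariates, independent censoring and finite Fisher information. For fixed censoring, it is locally asymptotically admissible for a contrast if and only if an explicit function of the mean covariate at risk is constant on every gap in the support of the baseline lifetime. With a scalar covariate and a common follow-up time, an estimator that is locally never worse can reduce the mean squared error at distributions with gaps by a factor approaching 2, and none can reduce it by more than a factor $e$. With covariate-dependent follow-up, we give an example in which the factor is unbounded. We then let a common follow-up time $\tau_n$ tend to zero, with a Hölder-$\beta$ survival function, $\beta\ge1$, and a lifetime density bounded below near the origin. Away from critical rates we find the exact local minimax risk. It equals the naive bound when $\tau_n\gg n^{-1/(2\beta+1)}$. For shorter follow-up it is a step function with thresholds $n^{-1/3},n^{-1/5},\dots$, and it can be an arbitrarily small fraction of that bound.

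**Keywords:** accelerated failure time model; asymptotic admissibility; forward recurrence time; local asymptotic minimax; monotone density.

## 1. Introduction

A cross-sectional study recruits subjects who have had an initiating event but have not yet failed. If the initiation dates are unknown, the investigator records the time from recruitment to failure, called the forward recurrence time, until follow-up ends. Long lifetimes are over-represented in such a cohort, and so are the covariate values that produce them.

Suppose that the lifetime is $T=e^{\theta'Z}U$. Here the $p$-vector $Z$ has distribution $H$, and $U$ is independent of $Z$ with density $g$, survival function $S$ and finite mean $\mu$. If initiations are stationary, the recurrence time and the observed covariate satisfy [6, 13]
$$
\tilde T=e^{\theta'\tilde Z}\tilde U,\qquad \tilde U\sim f=S/\mu,\qquad \tilde Z\sim\tilde H(dz)\propto e^{\theta'z}H(dz), \tag{1.1}
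$$
with $\tilde U$ independent of $\tilde Z$. This is again an accelerated failure time model. It can be fitted naively, using an estimator that is efficient in the ordinary censored regression model [12, 18].

Efficiency in (1.1) was studied without censoring in [7, 16], where assumptions on $H$ were shown to add information; see also [3]. Roy, Fine and Kosorok [13] allowed right censoring and left $H$ unspecified. They found that the efficient score is then the naive one. A key step is their Lemma 2.1, according to which the monotonicity of $f$ does not reduce the tangent space. That lemma fails when the support of $U$ has a gap, as it does for a disease with a minimum latency. The efficient score remains correct, but it no longer settles whether the naive estimator can be improved.

This paper answers that question with $H$ still unspecified. For fixed censoring, Theorem 2.1 gives a necessary and sufficient condition for local admissibility, and a lower bound on the improved risk under a monotonicity condition. Theorem 2.2 gives explicit improved estimators, including an example with unbounded gain. Theorem 2.3 shows that gaps are not needed when follow-up is short. It finds the exact minimax risk at all non-critical follow-up lengths under a smoothness assumption.

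Several of our tools are classical. An active inequality constraint is known to reduce asymptotic mean squared error [9]. Restricted parameter spaces and tangent cones are treated in [8, 11]. Our lower bound combines the differential inequality of Hodges and Lehmann [5] with a constrained risk argument as in [2], and the uniqueness statement in Theorem 2.1 is in the spirit of Hájek [4]. The simplest short follow-up estimator is the rare-event limit of logistic regression [10, 17], and is related to the covariate-only estimator of [3]. To our knowledge, the admissibility criterion, the unbounded gain and the sequence of minimax bounds are new.

The theory is in Section 2, exact calculations for two designs are in Section 3, and Section 4 concludes.

## 2. Efficiency Bounds and Estimation

From now on $Z$ denotes the observed covariate. We observe $n$ independent copies of $O=(Y,\delta,Z)$, where $Y=\tilde T\wedge C$ and $\delta=I\{\tilde T\le C\}$. We write $\mathbb P_n$ for the empirical mean. Our assumptions are:

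- **A1:** $\tilde T$ and $C\in(0,\infty]$ are independent given $Z$.
- **A2:** $Z$ is bounded and has a nonsingular covariance matrix.
- **A3:** $f$ belongs to the class $\mathcal F$ of bounded, nonincreasing, absolutely continuous densities on $[0,\infty)$ with $\int\phi^2f<\infty$, where $\phi(u)=1+uf'(u)/f(u)$.

Since $H$ is unspecified, $\tilde H$ is a free parameter. Let $F$ be the distribution function of $f$, and put $\bar F=1-F$ and $\alpha=f/\bar F$. Define
$$
U^c=e^{-\theta'Z}C,\qquad \pi(s)=P(U^c\ge s),\qquad m(s)=E(Z\mid U^c\ge s),\qquad s_0=\operatorname{ess\,sup}U^c,
$$
$$
Rb(s)=b(s)-\frac{\int_s^\infty b\,dF}{\bar F(s)},\qquad M(s)=\delta I\{\tilde U\le s\}-\int_0^sI\{\tilde U\wedge U^c\ge u\}\alpha(u)\,du .
$$
In particular, $R\phi(s)=\phi(s)+s\alpha(s)$.

A *local sequence* $P_n$ at $P$ has $\theta_n=\theta+n^{-1/2}t$ and $f_n\in\mathcal F$, with $n^{1/2}(f_n^{1/2}-f^{1/2})\to\frac12bf^{1/2}$ in $L_2$ for some $b\in L_2^0(F)$. The law of $Z$ may be perturbed in the same way, and the law of $C$ given $Z$ is held fixed.

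We use the following standard facts [1, 12].

- The operator $R$ is an isometry of $L_2^0(F)$ onto $L_2(F)$, with inverse $R^{-1}q(s)=q(s)-\int_0^sq\alpha$.
- For functions $q_j(s,Z)$, we have $E\{\int q_1dM\int q_2dM\}=\int E[q_1q_2I\{U^c\ge s\}]\,dF(s)$.
- A local sequence is Hellinger differentiable, and its score is a function of $Z$ plus
$$
\ell_{t,b}=E\{b(\tilde U)-t'Z\phi(\tilde U)\mid O\}=\int(Rb-t'Z\,R\phi)\,dM. \tag{2.1}
$$

The function of $Z$ is orthogonal to every influence function used below, so we omit it. The naive efficient score and information are
$$
\tilde\ell=-\int(Z-m)R\phi\,dM,\qquad \tilde I=\int\pi(s)\operatorname{Var}(Z\mid U^c\ge s)\{R\phi(s)\}^2dF(s), \tag{2.2}
$$
and $E\tilde\ell\ell_{t,b}=\tilde It$. The matrix $\tilde I$ is nonsingular. Indeed, $\operatorname{Var}(Z\mid U^c\ge s)\to\operatorname{Var}Z$ as $s\downarrow0$, while $\int_0^s\alpha R\phi=s\alpha(s)>0$ for small $s$.

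We call $\hat\theta$ *naive efficient at $P$* if $\hat\theta=\theta+\tilde I^{-1}\mathbb P_n\tilde\ell+o_P(n^{-1/2})$.

### 2.1 Inference under a Fixed Censoring Distribution

Fix a contrast $a\ne0$, and let $\psi=a'\tilde I^{-1}\tilde\ell$ and $\sigma^2=a'\tilde I^{-1}a$. The risk of an estimator $T_n$ of $a'\theta$ along a sequence $P_n$ is
$$
r(T;P_n)=\lim_{K\to\infty}\limsup_nE_{P_n}\{K\wedge n(T_n-a'\theta_n)^2\}.
$$
A naive efficient estimator has risk $\sigma^2$ along every local sequence. We call $T_n$ *safe at $P$* if its risk is at most $\sigma^2$ along every local sequence at $P$. This requirement excludes improvements of Hodges type. Put
$$
\rho(P)=\inf\{r(T;P)/\sigma^2:\ T\text{ is safe at }P\}.
$$

A *gap* is a maximal open subinterval of $(0,\infty)$ on which $f$ is constant and positive. Thus $U$ has no mass in a gap, but has mass beyond it.

**Theorem 2.1.** *Assume A1–A3 and let $\gamma(s)=a'\tilde I^{-1}m(s)$.*

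*(i) If $\gamma$ is constant on $J\cap(0,s_0)$ for each gap $J$, then every safe estimator satisfies $T_n=a'\theta+\mathbb P_n\psi+o_P(n^{-1/2})$. Hence $\rho(P)=1$.*

*(ii) In all other cases, $\rho(P)<1$.*

*(iii) If $\gamma$ is nonincreasing on all the sets $J\cap(0,s_0)$, or nondecreasing on all of them, then $\rho(P)\ge1/e$.*

*Proof.* Extend $\gamma$ to $[s_0,\infty)$ by a constant, equal to $\gamma(s_0-)$ whenever that limit exists. Put $t=\tilde I^{-1}a$ and $b^*=R^{-1}(\gamma R\phi)$. By (2.1) and (2.2), $\ell_{t,b^*}=\psi$.

On a gap $J$ we have $\phi=1$, so $R\phi=\kappa_J/\bar F$, where $\kappa_J=\bar F(s)+sf(s)$ is constant and positive on $J$. Since $\alpha/\bar F=(1/\bar F)'$, the formula for $R^{-1}$ and integration by parts give
$$
db^*=\kappa_J\bar F^{-1}\,d\gamma. \tag{2.3}
$$
This holds on $J\cap(0,s_0)$, where $\gamma$ is locally of bounded variation. In cases (i) and (iii) it holds on all of $J$.

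We prove (iii) first. Rescaling $a$ and changing its sign if needed, assume that $\sigma^2=a't=1$ and that $\gamma$ is nonincreasing on the gaps. By (2.3) and Lemma 2.1 below, there are bounded $b_j\to b^*$ in $L_2^0(F)$ such that $(1+\epsilon b_j)f\in\mathcal F$ for all small $\epsilon>0$. Put $\ell_j=\ell_{t,b_j}$, so that $\ell_j\to\psi$ in $L_2(P)$.

Let $T_n$ be safe. Then $n^{1/2}(T_n-a'\theta)$ is tight under $P$. Every subsequence therefore has a further subsequence along which
$$
n^{1/2}(T_n-a'\theta,\ \mathbb P_n\psi,\ \mathbb P_n\ell_1,\ \mathbb P_n\ell_2,\dots)\rightsquigarrow(\Delta,G,G_1,G_2,\dots).
$$
Here $G$ is standard normal and $G_j\to G$ in mean square. For $x\ge0$, consider the local sequence $\theta_n=\theta+n^{-1/2}xt$, $f_n=(1+n^{-1/2}xb_j)f$. Safety and Le Cam's third lemma give
$$
E\{(\Delta-x)^2\exp(xG_j-x^2EG_j^2/2)\}\le1 .
$$
Letting $j\to\infty$ and using Fatou's lemma, we obtain
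$$
E\{(\Delta-x)^2e^{xG-x^2/2}\}\le1,\qquad x\ge0. \tag{2.4}
$$

Define the bias $D(x)=E(\Delta e^{xG-x^2/2})-x$. It is smooth because $E\Delta^2\le1$, and $1+D'(x)=E\{\Delta(G-x)e^{xG-x^2/2}\}$. The Cauchy–Schwarz inequality and (2.4) give $D^2+(1+D')^2\le1$, and hence $D'\le-D^2/2$.

If $D(x_0)<0$, then $1/D$ stays negative on $[x_0,\infty)$ while its derivative is at least $1/2$. This is impossible, so $D\ge0$ on $[0,\infty)$. Taking $x=1$,
$$
1\le E(\Delta e^{G-1/2})\le(e\,E\Delta^2)^{1/2}.
$$
Thus $r(T;P)\ge E\Delta^2\ge1/e$.

In case (i), $b^*$ is constant on each gap, so the argument also applies to $(-t,-b^*)$ and (2.4) holds for all real $x$. Following the differential inequality in both directions gives $D\equiv0$. Then $E\Delta G=1+D'(0)=1$ and $E\Delta^2\le1$, so $\Delta=G$. The subsequence was arbitrary, which proves (i).

For (ii), choose a gap $J$ such that $\gamma$ is not constant on $J\cap(0,s_0)$. By (2.3), there is a smooth $\Omega\ge0$ with compact support in this interval and $\int\Omega\,db^*\ne0$. Put $\omega=\Omega'$. Then $\omega\in L_2^0(F)$, and $R\omega$ vanishes outside a compact subinterval of $J\cap(0,s_0)$. Define
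$$
\zeta=\int\frac{R\omega}{\pi}\,dM+\Big(\int m\,R\omega\,R\phi\,dF\Big)'\tilde I^{-1}\tilde\ell .
$$
For all $t$ and $b$, (2.1) and the isometry give $E\zeta\ell_{t,b}=\int\omega b\,dF$.

Along any local sequence $b$ is nonincreasing on $J$, by Lemma 2.1. Since $f$ is constant on $J$, integration by parts shows that $E\zeta\ell_{t,b}\ge0$. On the other hand, $E\zeta\psi=\int\omega b^*dF\ne0$. Changing the sign of $a$ if needed, assume $c=-E\zeta\psi/E\zeta^2>0$.

Take any $\hat\theta$ that is naive efficient at $P$, for example $\theta+\tilde I^{-1}\mathbb P_n\tilde\ell$, and set
$$
T_n=a'\hat\theta-(-c\,\mathbb P_n\zeta)^+ . \tag{2.5}
$$
Along a local sequence, $n^{1/2}(T_n-a'\theta_n)\rightsquigarrow N-W^+$ for a normal pair $(N,W)$ with
$$
EN=0,\qquad \operatorname{Var}N=\sigma^2,\qquad EW\le0,\qquad \operatorname{Cov}(N,W)=\operatorname{Var}W=c^2E\zeta^2 .
$$
By Lemma 2.2 below, $T_n$ is safe and $r(T;P)=\sigma^2-c^2E\zeta^2/2<\sigma^2$. ∎

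Part (i) covers every baseline without gaps. It also covers all uncensored data, since $m$ is then constant. In these cases the naive estimator is essentially the only safe estimator. For a scalar covariate and a common follow-up time $C=\tau$, the function $m(s)=E\{Z\mid\theta Z\le\log(\tau/s)\}$ is monotone, so part (iii) applies at every $P$.

We now give the two lemmas used in the proof. The first replaces Lemma 2.1 of [13]. The proof there infers that $b=0$ from the fact that $\int_0^ub=0$ for $g$-almost every $u$, and this inference requires that there be no gaps.

**Lemma 2.1.** *Let $\mathcal K$ be the set of $b\in L_2^0(F)$ that are nonincreasing on each gap. Every local sequence has $b\in\mathcal K$. Conversely, let $\mathcal K_0$ be the set of bounded $b$ with $(1+\epsilon b)f\in\mathcal F$ for all small $\epsilon>0$. Then $\mathcal K_0$ is dense in $\mathcal K$.*

*Proof.* On a gap, $n^{1/2}(f_n^{1/2}-f^{1/2})$ is nonincreasing, and so is its limit. This proves the first claim.

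Fisher information is convex, so $\mathcal F$ is convex and $\mathcal K_0$ is a convex cone. For bounded $\eta$ with $\int u\eta(u)g(u)\,du=0$, put $b_\eta(u)=\int_u^\infty\eta g/S(u)$. Then $(1+\epsilon b_\eta)f=\mu^{-1}\int_u^\infty(1+\epsilon\eta)g$, so the $b_\eta$ form a linear subspace of $\mathcal K_0$.

Suppose that $b\in L_2^0(F)$ is orthogonal to this subspace, and let $B(u)=\int_0^ub$. By Fubini's theorem, $\int B\eta g=0$ for all such $\eta$. Hence $B(u)$ is a multiple of $u$ for $g$-almost every $u$. The multiple is zero because $\int Bg=\mu\int b\,dF=0$. By continuity, $B$ vanishes at all points of $\{f>0\}$ outside the gaps. Thus $b=0$ almost everywhere outside the gaps, and $b$ integrates to zero over each gap. It follows that the closure $\bar{\mathcal K}_0$ contains the space $\mathcal L$ of mean-zero functions that are constant on each gap.

Next let $x$ lie in a gap $J$. If $f_1\in\mathcal F$ has compact support in $\{f>0\}$, then $f_1/f-1\in\mathcal K_0$. Letting $f_1$ approach the uniform density on $[0,x]$ shows that $I_{[0,x]}/(xf)-1\in\bar{\mathcal K}_0$. Subtracting its projection on $\mathcal L$ leaves a mean-zero function supported on $J$, with a single downward step at $x$. Positive combinations of these steps are dense among the mean-zero nonincreasing functions on $J$. Every member of $\mathcal K$ is the orthogonal sum of an element of $\mathcal L$ and one such function for each gap, and the result follows. ∎

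**Lemma 2.2.** *If $(N,W)$ is jointly normal with $EN=0$ and $EW\le0$, then*
$$
E(N-W^+)^2\le\operatorname{Var}N-\{\operatorname{Var}N-\operatorname{Var}(N-W)\}P(W>0),
$$
*with equality when $EW=0$.*

*Proof.* Gaussian integration by parts gives $ENW^+=\operatorname{Cov}(N,W)P(W>0)$ and $E(W^+)^2=\operatorname{Var}(W)P(W>0)+EW\cdot EW^+$. Now expand the square. ∎

The estimator (2.5) is tailored to one distribution. For two designs we now give corrections that need no knowledge of $P$.

In the first design, $C=\tau$. Let $\bar E_n$ be the average of $\log(\tau/Y_i)$ over the observed failures, and put
$$
\theta^*=\hat\theta/\min(1,\bar E_n).
$$

In the second design, $Z$ takes each of the values $-1,0,1$ with positive probability, $C=\tau_Z$ for known constants $\tau_z$, and $a=1$. Define
$$
p_z=P(\delta=1\mid Z=z),\qquad \lambda_z=\log(\tau_z/p_z),\qquad A=\lambda_1-\lambda_0,\qquad B=(\lambda_1-\lambda_{-1})/2 .
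$$
The plug-in estimators $\hat A$ and $\hat B$ have asymptotic variances $v_A=u_1+u_0$ and $v_B=(u_1+u_{-1})/4$, where $u_z=(1-p_z)/\{p_zP(Z=z)\}$. Let $\hat v_A$ and $\hat v_B$ be the plug-in estimators of these variances, let $\hat\sigma^2$ estimate $\sigma^2$, and let $\Gamma(x)=\min(1,x^+)$. Put
$$
\theta^\dagger=\hat\theta+c_A(\hat A-\hat\theta)^+-c_B(\hat\theta-\hat B)^+,
$$
$$
c_A=\Gamma\Big(\frac{\hat p_0}{\hat p_1}-2\Big)\Gamma\Big(2-\frac{2\hat v_A}{\hat\sigma^2}\Big),\qquad
c_B=\Gamma\Big(\frac{\hat p_1}{\hat p_{-1}}-2\Big)\Gamma\Big(2-\frac{2\hat v_B}{\hat\sigma^2}\Big).
$$

**Theorem 2.2.** *Assume A1–A3, and let $\hat\theta$ be naive efficient at $P$.*

*(i) In the first design, $a'\theta^*$ is safe at $P$ for every $a$. If $f$ is constant on $(0,s_0)$, its risk at $P$ is $\sigma^2-(a'\theta)^2/(2q)$, where $q=P(\delta=1)$.*

*(ii) In the second design, $\theta^\dagger$ is safe at $P$ provided that $\hat\sigma^2$ is consistent at $P$. For every real $\theta$ and every $0<\epsilon\le1/24$, there are follow-up times and a distribution $P$ with parameter $\theta$ for which its risk is then at most $18\epsilon\sigma^2$. In particular, $\inf_P\rho(P)=0$.*

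*Proof.* (i) Put $\xi=\delta\{\log(\tau/Y)-1\}$, so that $\bar E_n-1=\mathbb P_n\xi/\mathbb P_n\delta$. We have
$$
E(\xi\mid Z)=\int_0^{U^c}\{\log(U^c/u)-1\}f(u)\,du. \tag{2.6}
$$
The factor in braces is strictly decreasing and integrates to zero. Hence (2.6) is nonnegative, and it is positive unless $f$ is constant on $(0,U^c)$. If $f$ is not constant on $(0,s_0)$, then $E\xi>0$. In that case $\theta^*=\hat\theta$ with probability tending to one under $P$, and by contiguity under every local sequence.

Now suppose that $f$ is constant on $(0,s_0)$. Given $\delta=1$, the variable $\log(\tau/Y)$ is standard exponential, so $E\xi^2=q$. Along a local sequence,
$$
E\xi\ell_{t,b}=E\int_0^{U^c}\{\log(U^c/u)-1\}\{b(u)-t'Z\}f(u)\,du\ge0,
$$
because $b$ is nonincreasing on $(0,s_0)$.

Take $b_0(u)=\log(\tau/u)-1$ on $(0,s_0)$, extended by a constant so as to have mean zero. The first expression in (2.1) shows that $\ell_{\theta,b_0}=\xi$: for a failure this is immediate, and for a censored subject both sides vanish by (2.6). Therefore $E(\tilde I^{-1}\tilde\ell\,\xi)=\theta$.

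Finally, $\theta^*=\hat\theta+\theta(-\mathbb P_n\xi/q)^++o_P(n^{-1/2})$. Up to sign, the limiting error of $a'\theta^*$ is therefore $N-W^+$, where $EW\le0$ and $\operatorname{Cov}(N,W)=\operatorname{Var}W=(a'\theta)^2/q$. Lemma 2.2 gives both claims.

(ii) We have $p_z=F(\tau_ze^{-\theta z})$, and $F(u)/u$ is nonincreasing. Hence $p_i<p_j$ implies $\lambda_j-\lambda_i\ge\theta(j-i)$. In particular, $p_1<p_0$ implies $A\le\theta$, and $p_{-1}<p_1$ implies $B\ge\theta$.

Consider the correction involving $\hat A$ along a local sequence. It is zero with probability tending to one unless $p_0\ge2p_1$ and $A=\theta$. In that remaining case, $A(P_n)\le\theta_n$ for large $n$. So $n^{1/2}(\hat A-\theta_n)$ has a normal limit $N_A$ with nonpositive mean and variance $v_A$, jointly with the limit $N$ of $n^{1/2}(\hat\theta-\theta_n)$. Also, $c_A$ converges to a constant $\bar c_A\in[0,1]$ that is positive only if $v_A<\sigma^2$.

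Thus $W_1=\bar c_A(N_A-N)$ satisfies $EW_1\le0$ and, by convexity, $\operatorname{Var}(N+W_1)\le\sigma^2$. The same argument for $\hat B$ gives $W_2=\bar c_B(N-N_B)$ with $EW_2\le0$ and $\operatorname{Var}(N-W_2)\le\sigma^2$. We set $W_j=0$ when the corresponding correction vanishes. The limiting error of $\theta^\dagger$ is $N+W_1^+-W_2^+$, and
$$
(N+W_1^+-W_2^+)^2\le(N+W_1^+)^2+(N-W_2^+)^2-N^2 .
$$
By Lemma 2.2, the right side has mean at most $\sigma^2$. This proves safety.

For the example, let $U-1/2$ be exponential with mean $1/2$, so that $f=1$ on $[0,1/2]$. Choose the design as follows.

| $z$ | $-1$ | $1$ | $0$ |
|---|---|---|---|
| $P(Z=z)$ | $1-\epsilon-\epsilon^2$ | $\epsilon$ | $\epsilon^2$ |
| $\tau_ze^{-\theta z}=p_z$ | $\epsilon^3$ | $\epsilon^2$ | $\epsilon$ |

Then $A=B=\theta$, $v_A\le2\epsilon^{-3}$ and $v_B\le\epsilon^{-3}$.

The quantity $\pi(s)\operatorname{Var}(Z\mid U^c\ge s)$ is at most $E(Z+1)^2=4\epsilon+\epsilon^2$ for $s\le\epsilon^3$. It is at most $P(Z=0)=\epsilon^2$ for $\epsilon^3<s\le\epsilon^2$, and it is zero thereafter. Since $R\phi(s)=1/(1-s)$ on $(0,1/2)$, (2.2) gives
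$$
\tilde I\le(5\epsilon^4+\epsilon^5)/(1-\epsilon^2)^2\le6\epsilon^4 .
$$
Thus $v_A$ and $v_B$ are at most $\sigma^2/2$, and $\bar c_A=\bar c_B=1$. The limiting error $N+(N_A-N)^+-(N-N_B)^+$ always lies between $N_A$ and $N_B$, which are centred under $P$. Its second moment is therefore at most $v_A+v_B\le3\epsilon^{-3}\le18\epsilon\sigma^2$. Taking $\hat\theta=\theta+\tilde I^{-1}\mathbb P_n\tilde\ell$ and $\hat\sigma^2=\sigma^2$ shows that $\rho(P)\le18\epsilon$. ∎

### 2.2 Inference under Short Follow-up

Now let $C=\tau=\tau_n$, where $\tau_n\to0$ and $n\tau_n\to\infty$. Fix $\beta\ge1$ and $L>0$. Let $\mathcal F_\beta$ consist of those $f\in\mathcal F$ whose Hölder-$\beta$ norm on $[0,1]$ is at most $L$. This norm bounds the first $\lceil\beta\rceil-1$ derivatives and the Hölder constant of the last of them. For $\beta=1$, the condition bounds $g$ on $[0,1]$.

Fix $(\theta,f,\tilde H)$ with $f\in\mathcal F_\beta$. An *approaching sequence* has $\theta_n\to\theta$, $f_n\in\mathcal F_\beta$ with $f_n(0)\to f(0)$, and $\tilde H_n\to\tilde H$ weakly with supports in one compact set. The expected number of failures is asymptotic to $d_n=n\tau_n\kappa$, where $\kappa=f(0)Ee^{-\theta'Z}$. Define the risk $r$ as before, with $d_n$ in place of $n$ as the normalising factor. Let $\mathcal R$ be the infimum over estimators of $a'\theta$ of the supremum of $r$ over approaching sequences.

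Given $Z=z$, the scaled failure time $V=Y/\tau$ has subdensity
$$
\tau e^{-\theta'z}f(\tau x),\qquad x=ve^{-\theta'z},\quad 0<v<1. \tag{2.7}
$$
The factor $e^{-\theta'z}$ cancels the tilt in (1.1). Among failures, $(Z,V)$ therefore has a limiting law $Q$ under which $Z$ has the *unbiased* distribution $H$, and $V$ is independent of $Z$ and uniform on $(0,1)$. Put $X=Ve^{-\theta'Z}$, and let $\Pi_k$ be the $L_2(Q)$ projection onto polynomials in $X$ of degree at most $k$. Define
$$
I_k=\operatorname{Var}_Q(Z-\Pi_kZ),\qquad I_\infty=E_Q\operatorname{Var}_Q(Z\mid X).
$$

We say that the follow-up is in *regime $k$*, for an integer $0\le k<\beta$, if
$$
n\tau_n^{2k+1}\to\infty\qquad\text{and}\qquad n\tau_n^{2\min(k+1,\beta)+1}\to0 .
$$
It is in *regime $\infty$* if $n\tau_n^{2\beta+1}\to\infty$.

**Theorem 2.3.** *Assume A1–A3 and $f\in\mathcal F_\beta$.*

*(i) The naive information satisfies $n\tilde I/d_n\to I_\infty$. Moreover, $I_0=\operatorname{Var}_HZ$, $I_k\downarrow I_\infty>0$ and*
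$$
I_\infty^{-1}\ge I_0^{-1}+\theta\theta'.
$$
*If $\theta\ne0$, then $I_k\ne I_\infty$ for every finite $k$.*

*(ii) In a finite regime $k$, there is an estimator $\hat\theta_k$, depending only on the data, $\tau$ and $k$, such that $d_n^{1/2}(\hat\theta_k-\theta_n)\rightsquigarrow N(0,I_k^{-1})$ along every approaching sequence.*

*(iii) Suppose also that the Hölder norm of $f$ is less than $L$ and that $g$ is bounded away from zero on $[0,1]$. Then in every regime $k$, finite or infinite,*
$$
\mathcal R=a'I_k^{-1}a .
$$

*Proof.* (i) Under $Q$, the pair $(Z,X)$ has law $\kappa^{-1}f(0)I\{x\le e^{-\theta'z}\}\tilde H(dz)\,dx$. The law of $Z$ given $X=x$ is thus that of the observed covariate given $U^c\ge\tau x$. Substitute $s=\tau x$ in (2.2). Since $f'$ is bounded near zero, $R\phi(\tau x)\to1$ and $f(\tau x)\to f(0)$ uniformly, which gives the first claim.

For small $x$, the law of $Z$ given $X=x$ is $\tilde H$, so $I_\infty>0$. The variable $X$ is bounded, so polynomials are dense and $I_k\downarrow I_\infty$.

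Next, $-\log X=\theta'Z-\log V$, and $-\log V$ has variance one. Regressing $Z$ linearly on $\log X$ gives
$$
I_\infty\le I_0-\frac{I_0\theta\theta'I_0}{1+\theta'I_0\theta}=(I_0^{-1}+\theta\theta')^{-1}.
$$
If $\theta\ne0$, then $E_Q(\theta'Z\mid X=x)=E(\theta'Z\mid\theta'Z\le-\log x)$ is constant near zero but is not constant throughout the support of $X$. It is therefore not a polynomial, and $I_k\ne I_\infty$.

(ii) Write $\mathbf x=(1,x,\dots,x^k)'$ with $x=ve^{-\theta'z}$, and let $w_\theta(z,v)=(z',\mathbf x')'$. For $\vartheta=(\theta,c)\in\mathbb R^{p+k+1}$, define
$$
\Psi_n(\vartheta)=\mathbb P_n\Big\{\tau^{-1}\delta\,w_\theta(Z,V)-\int_0^1w_\theta(Z,v)\,e^{-\theta'Z}\,c'\mathbf x\,dv\Big\}. \tag{2.8}
$$

We first need a starting value. Let $\tilde\theta$ maximise the concave function $-\theta'\mathbb P_n(\delta Z)/\mathbb P_n\delta-\log\mathbb P_ne^{-\theta'Z}$. By (2.7), this function converges pointwise in probability to a strictly concave limit that is maximised at the true $\theta$. Hence $\tilde\theta$ is consistent, and $\tilde c_0=\mathbb P_n\delta/(\tau\mathbb P_ne^{-\tilde\theta'Z})$ converges to $f(0)$. We take $\hat\theta_k$ from the root of (2.8) nearest to $(\tilde\theta,\tilde c_0,0,\dots,0)$.

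Let $\vartheta_n=(\theta_n,c_n)$, where $c_{n,j}=f_n^{(j)}(0)\tau^j/j!$. By (2.7) and Taylor's theorem,
$$
E\Psi_n(\vartheta_n)=O(\tau^{\min(k+1,\beta)})=o(d_n^{-1/2}).
$$
The integral term in (2.8) contributes variance $O(1/n)=o(1/d_n)$. The Lindeberg theorem applied to the first term gives
$$
d_n^{1/2}\Psi_n(\vartheta_n)\rightsquigarrow N(0,\kappa^2\Sigma),\qquad \Sigma=E_Qw_\theta w_\theta' .
$$
The matrix $\Sigma$ is nonsingular because $I_k>0$ and $X$ has a density.

In $\nabla\Psi_n(\vartheta_n)$, the terms from differentiating $w_\theta$ tend to zero by (2.7). Since $c_n\to(f(0),0,\dots,0)$, the remaining terms converge to the nonsingular matrix
$$
\Lambda=\kappa\,\Sigma\operatorname{diag}\{\mathrm{Id}_p,\ -\mathrm{Id}_{k+1}/f(0)\}.
$$
The second derivatives are $O_P(1)$ uniformly on compact sets, because $\tau^{-1}\mathbb P_n\delta=O_P(1)$. By the inverse function theorem, with probability tending to one there is exactly one root in a fixed small ball about $\lim\vartheta_n$. This is the root selected, and it equals
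$$
\vartheta_n-\Lambda^{-1}\Psi_n(\vartheta_n)+o_P(d_n^{-1/2}). \tag{2.9}
$$
The limiting covariance of its first $p$ coordinates is the leading block of $\Sigma^{-1}$, which is $I_k^{-1}$.

(iii) We first prove the lower bound. Let $t=I_k^{-1}a$. For real $y$, put $\theta_n=\theta+yd_n^{-1/2}t$ and keep $\tilde H$ fixed.

For finite $k$, let $b(X)=t'\Pi_kZ=\sum_jb_jX^j$. Choose smooth functions $\varphi_j$ with compact support in $[0,1)$ and integral zero, with $\varphi_j(u)=u^j$ near zero. Set
$$
f_n=f+yd_n^{-1/2}f(0)\sum_{j=0}^kb_j\tau^{-j}\varphi_j .
$$
For $k=\infty$, choose a smooth, compactly supported $b$ with integral zero such that $b(X)$ is close to $t'E_Q(Z\mid X)$ in $L_2(Q)$. Set $f_n(u)=f(u)+yd_n^{-1/2}f(0)b(u/\tau)$.

The Hölder norm of $f_n-f$ is $O(d_n^{-1/2}\tau^{-k})$ in the first case and $O(d_n^{-1/2}\tau^{-\beta})$ in the second. It tends to zero in the stated regimes. Since $\beta\ge1$ and $f'$ is bounded above by a negative constant on $[0,1]$, the density $f_n$ is nonincreasing and belongs to $\mathcal F_\beta$ for large $n$.

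By (2.7), the likelihood ratio for a failure is
$$
1+yd_n^{-1/2}\{b(X)-t'Z+o(1)\},
$$
uniformly. For a censored subject it is $1+O(\tau d_n^{-1/2})$, and these subjects contribute variance $O(n\tau^2/d_n)\to0$ to the log likelihood ratio. The family indexed by $y$ is therefore locally asymptotically normal with information $E_Q\{b(X)-t'Z\}^2$. This equals $t'I_kt=a't$ for finite $k$, and can be made arbitrarily close to it for $k=\infty$. Since $d_n^{1/2}a'(\theta_n-\theta)=y\,a't$, the local asymptotic minimax theorem [4] gives $\mathcal R\ge a't=a'I_k^{-1}a$.

Part (ii) gives the matching upper bound for finite $k$. For $k=\infty$ we use a smoothed version of the weighted log-rank statistic [14]. Let $\nu$ be smooth, and let $\chi:[0,\infty)\to[0,1]$ be smooth and vanish on $[1,\infty)$. With $X_i=V_ie^{-\theta'Z_i}$, put
$$
\Psi_n(\theta)=\frac1{n(n-1)\tau}\sum_{i\ne j}\delta_i(Z_i-Z_j)\,\nu(X_i)\,\chi(V_i)\,\chi(X_ie^{\theta'Z_j}).
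$$
By (2.7), its mean at an argument $\theta^\circ$ is
$$
\int_0^\infty\nu(x)E\Big\{(Z_1-Z_2)\,\chi(xe^{\theta^{\circ\prime}Z_1})\chi(xe^{\theta^{\circ\prime}Z_2})\,e^{(\theta^\circ-\theta_n)'Z_1}f_n\big(\tau xe^{(\theta^\circ-\theta_n)'Z_1}\big)\Big\}dx .
$$
At $\theta^\circ=\theta_n$ this is exactly zero, by antisymmetry. The terms from differentiating the two $\chi$ factors cancel for the same reason. The derivative at $\theta_n$ therefore tends to $\kappa E_Q(wZ')$, where
$$
w(z,x)=\nu(x)\,\chi(xe^{\theta'z})\,E\{(z-Z)\chi(xe^{\theta'Z})\}.
$$
The variance of $\nabla\Psi_n(\theta_n)$ is $O(1/d_n)$, and the second derivatives are again $O_P(1)$.

In the Hoeffding decomposition of $\Psi_n(\theta_n)$, the projection on index $j$ has variance $O(1/n)$ and the degenerate part has variance $O\{1/(n^2\tau)\}$. Both are $o(1/d_n)$. The projection on index $i$ gives $d_n^{1/2}\Psi_n(\theta_n)\rightsquigarrow N(0,\kappa^2E_Qww')$. If $E_QwZ'$ is nonsingular, the argument for (2.9) shows that the root nearest $\tilde\theta$ is asymptotically normal with covariance
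$$
(E_QwZ')^{-1}E_Qww'\,(E_QZw')^{-1}.
$$

Finally, let $\chi$ increase to $I_{[0,1)}$, and then choose $\nu$ so that $\nu(x)P(e^{-\theta'Z}\ge x)\to1$ in $L_2$ of the $Q$-law of $X$. Then $w\to Z-E_Q(Z\mid X)$ in $L_2(Q)$. Hence $E_QwZ'$ is eventually nonsingular, and the covariance tends to $I_\infty^{-1}$. This gives $\mathcal R\le a'I_\infty^{-1}a$. ∎

## 3. Numerical Illustration

The following calculations are exact and involve no simulation.

First let $H$ put mass $1/2$ on each of $0$ and $1$, and let $\theta\ge0$. Under $Q$, the variable $X$ is uniform on $(0,1)$ in one group and on $(0,e^{-\theta})$ in the other. Direct integration gives
$$
I_0^{-1}=4,\qquad I_1^{-1}=10-\frac{6}{\cosh\theta},\qquad I_\infty^{-1}=2(1+e^\theta).
$$
Table 1 shows these minimax risks under the conditions of Theorem 2.3(iii) with $\beta=2$. In the shortest regime the naive bound is too large by the factor $(1+e^\theta)/2$, which is unbounded.

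**Table 1.** Minimax mean squared error multiplied by the expected number of failures.

| Time ratio $e^\theta$ | $n^{-1}\ll\tau\ll n^{-1/3}$ | $n^{-1/3}\ll\tau\ll n^{-1/5}$ | $n^{-1/5}\ll\tau\ll1$ (naive bound) |
|---|---|---|---|
| 1 | 4 | 4 | 4 |
| 2 | 4 | 5.20 | 6 |
| 4 | 4 | 7.18 | 10 |
| 8 | 4 | 8.52 | 18 |

Next let $H$ be uniform on $[-1,1]$, as in the simulations of [13]. Take $\theta>0$, a fixed follow-up time $\tau$, and a baseline lifetime that always exceeds $\tau e^\theta$. The failures then have law $Q$ exactly, and $R\phi\ge1$ on $(0,s_0)$. Hence $\tilde I\ge qI_\infty$. By Theorem 2.2(i), the ratio of the risk of $\theta^*$ to the naive risk is at most $1-\theta^2I_\infty/2$. By Lemma 2.2, it is at least $1/2$.

With $\mathcal E=-\log V$, we have $\theta^2I_\infty=E_Q\operatorname{Var}_Q(\mathcal E\mid\theta Z+\mathcal E)$. Given $\theta Z+\mathcal E=x\in(-\theta,\theta)$, the variable $\mathcal E$ is standard exponential truncated at $x+\theta$. As $\theta\to\infty$, we have $-\theta+\theta^{1/2}<x<\theta$ with probability tending to one, so $\theta^2I_\infty\to1$. The risk ratio therefore tends to $1/2$. By Theorem 2.1(iii), no safe estimator can bring it below $1/e$.

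## 4. Discussion

All of the gains above come from the shape of the recurrence time density, which is monotone and is finite and positive at zero. The naive analysis uses neither property. With fixed censoring this costs nothing when the baseline has no gaps, and Theorem 2.1(i) then strengthens the efficiency result of [13] to a uniqueness statement.

When there are gaps, the linear span of $\mathcal K$ is still dense in $L_2^0(F)$. The bound of [13] therefore remains the local minimax bound [15, Theorem 25.21], even though the naive estimator may be inadmissible. The improved estimators are not regular at such distributions, so the usual normal confidence intervals do not carry over to them.

With short follow-up, the minimax bound itself changes. Early failures supply an unbiased sample of covariates, and comparing them with the whole cohort estimates $\theta$ without any assumption on $H$. The estimators $\hat\theta_k$ do require the follow-up to lie in the appropriate regime.

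Three questions remain open. For a scalar covariate and common follow-up, we have shown only that the largest safe gain lies between $2$ and $e$. We have not determined the minimax risk at the critical rates between regimes. Finally, Theorem 2.3 assumes a common follow-up time, and its extension to staggered entry needs further work.
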